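# The Price of Ranking Workers by Confidence Bounds in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main node runs distributed stochastic gradient descent on $r$ of $n$ workers, waits for all $r$, and raises $r$ from $1$ to $b$ in successive rounds. Egger, Bitar, Wachter-Zeh and Gündüz employ the workers with the smallest lower confidence bounds (LCBs) and obtain logarithmic regret for exponential response times. We determine how far a better LCB can take this scheme when response times are independent but not exponential. We allow any LCB that converges to a score of the worker's own distribution, provided that speeding a worker up improves its score. For $n\ge 3b$, we study the worst-case long-run ratio to the optimal run-time. If the last round dominates, mean-based LCBs lose a factor $b$, and the best LCB loses exactly $(1+\sqrt{4b-3})/2$. In the same regime, we find the best ratio within a factor of three for every family of distributions closed under speed-ups. It is $\Theta(\sqrt{\log b})$ for shifted exponentials. For unrestricted distributions, we find the best ratio within a universal constant for every known schedule of rounds. With equally long rounds, every round-independent score loses at least $\sqrt{(b+1)/2}$, while a score tuned to the number of remaining rounds loses at most $4$.

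## I. Introduction

In synchronous distributed stochastic gradient descent (SGD), a *main node* sends the current model to several *workers* and aggregates their gradients. An iteration lasts as long as its slowest worker. Since every employed worker must be paid for, the main node would like to employ only as many as it needs, and to learn which ones to choose.

Egger et al. [1] do this with a multi-armed bandit (MAB). Each worker has an LCB computed from its own response times, and in round $r$ the $r$ workers with the smallest LCBs are employed. The LCB is a replaceable component of their algorithm. They analyze one LCB for exponential response times, propose a second for a wider class that includes bounded distributions, and ask for better ones.

Exponential distributions are stochastically ordered, so the best $r$ workers are those with the smallest means. In general, the value of a worker depends on who else is employed. A worker with rare long delays may be better than a steady one when all its colleagues are fast, while a team of such workers is much worse than a steady team. An LCB cannot see the colleagues. We quantify the resulting loss, and show how it depends on the family of distributions and on the iterations at which $r$ is increased.

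### A. Related Work

*1) Distributed gradient descent:* Gradually waiting for more workers was proposed in [2]. Shifted exponentials are a standard model of response times [3]. Maranjyan et al. [4] allocate tasks using LCBs on the means, in a model that allows several tasks per worker. For sub-exponential times, they bound the run-time up to a factor that is logarithmic in the number of tasks. Begunov et al. [5] sharpen this factor and prove regret lower bounds for a mean-based proxy loss. These works do not bound what other statistics of a worker could achieve.

*2) MABs:* The counting argument for confidence bounds that we use is from [6]. Policies that optimize over whole sets of arms can handle objectives that depend on entire distributions [7], [8]. With an exact optimization oracle, they have sublinear regret for bounded response times. Known combinatorial lower bounds, such as [9], measure the cost of learning and are sublinear. Ours measure the cost of ranking arms individually and are linear.

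*3) Test scores:* The closest work is on team selection by individual scores, introduced by Kleinberg and Raghu [10] and developed in [11], [12]. There the expected maximum is *maximized*, and simple scores are within a constant factor of optimal. We borrow three ingredients from this literature: the expected maximum of $k$ copies of a variable, the mean of its upper tail, and examples that contrast a constant with a rare large value. For *minimization*, we show that no score achieves a constant factor. The offline selection problem appears in [13]. Stochastic load balancing also assigns one number to each random variable [14], but that number depends on a threshold fitted to the whole instance. To our knowledge, the best ratio of an individual score for minimization has not been determined before, for either a fixed or a growing team.

### B. Contributions and Outline

Section II gives the model. Section III defines LCB policies and shows that both policies of [1] can have linear regret for bounded response times. The next two sections treat a dominant last round. Section IV finds the best LCB policy and its exact ratio, and Section V treats restricted families of distributions. Section VI determines the best ratio, up to a universal constant, for unrestricted distributions and every schedule. Section VII evaluates the bounds and Section VIII concludes. Proofs are in the appendices.

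## II. System Model and Preliminaries

**Notations.** We write $[b]=\{1,\dots,b\}$, $x_+=\max\{x,0\}$ and $H_k=\sum_{l\le k}1/l$. A random variable is identified with its distribution, and $\mathrm{Ber}(\xi)$ is a Bernoulli variable with mean $\xi$. We denote by $m_k(Z)$ the expected maximum of $k$ independent copies of $Z$.

A *family* $\mathcal F$ is a nonempty set of distributions on $[0,\infty)$ with finite positive means, such that $Z\in\mathcal F$ implies $cZ\in\mathcal F$ for $0<c<1$. The largest family is $\mathcal F_{\rm all}$. We also use
$$\mathcal B=\{c\,\mathrm{Ber}(\xi):c,\xi\in(0,1]\},$$
whose members take at most two values, both in $[0,1]$.

An *instance* assigns a distribution $Z_i\in\mathcal F$ to each worker $i\in[n]$. Response times are independent across workers and iterations, and the main node observes those of the employed workers. We assume $b\ge2$ and $n\ge3b$. Our upper bounds need only $n\ge b$.

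There are $T$ iterations, with switching points $0=T_0\le\dots\le T_b=T$. Round $r$ consists of iterations $T_{r-1}+1,\dots,T_r$, and each of them employs $r$ workers. We let $T\to\infty$ with $(T_r-T_{r-1})/T\to w_r$, where $w_b>0$. We call $\mathbf w$ the *schedule* and put
$$W_r=\sum_{y\ge r}w_y,\qquad \bar r=\sum_r r\,w_r,$$
so that $W_r=0$ for $r>b$. The schedule $\mathbf e_b=(0,\dots,0,1)$ describes a dominant last round. It arises when $T_1,\dots,T_{b-1}$ are fixed, and when $b$ workers are used throughout, as in [1, Remark 2].

A set $S$ of workers takes expected time $\mu(S)=\mathbb E[\max_{i\in S}Z_i]$, with $\mu(\emptyset)=0$. Let $S_r^\star$ minimize $\mu$ among sets of size $r$. Put $V_r=\mu(S^\star_r)$ and $\Delta_r=V_r-V_{r-1}\ge0$. The optimal average time per iteration is
$$V=\sum_r w_rV_r=\sum_r W_r\Delta_r. \tag{1}$$
The *slowdown* of a policy on an instance is $\limsup_{T\to\infty}\mathbb E[t_T]/(TV)$, where $t_T$ is its run-time. The benchmark is that of the regret in [1, Definition 2]. Hence the regret is sublinear exactly when the slowdown is $1$.

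## III. LCB Policies for Distributed Learning

**Definition 1.** A *score* on $\mathcal F$ is a map $s:\mathcal F\to\mathbb R$ with $s(cZ)<s(Z)$ for $0<c<1$. A set of workers is a *top set* for $s$ if no worker outside it has a smaller score than a worker inside it.

**Definition 2.** In iteration $j$ of round $r$, an *LCB policy* applies a function $L_{r,j}$ to each worker's past response times and employs $r$ workers with the smallest values. Unobserved workers have value $-\infty$, and ties are broken arbitrarily. We require scores $s_1,\dots,s_b$ such that, for independent copies $Z^1,Z^2,\dots$ of any $Z\in\mathcal F$ and all $\epsilon,\delta>0$, both events
$$\max_{N\le j}L_{r,j}(Z^1,\dots,Z^N)>s_r(Z)+\epsilon,\qquad \min_{\delta j\le N\le j}L_{r,j}(Z^1,\dots,Z^N)<s_r(Z)-\epsilon \tag{2}$$
have probability tending to zero as $j\to\infty$.

Thus $L_{r,j}$ is a lower confidence bound on some score, and it becomes accurate for frequently employed workers. No rate of convergence is prescribed. The functions and scores may depend on $n$, $b$, $\mathcal F$ and $\mathbf w$.

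**Definition 3.** The *price* $P(\mathcal F,\mathbf w)$ is the infimum, over LCB policies, of the supremum of the slowdown over instances from $\mathcal F$.

**Proposition 1.**

(a) *On every instance, an LCB policy employs a top set for the score of the current round in all but $o(T)$ iterations in expectation.*

(b) *Both policies of [1] are LCB policies whose score is the mean. For the KL-based policy, this holds with the exponential divergence and, on $[0,1]$, with the Bernoulli divergence.*

(c) *Suppose that scores on $\mathcal F_{\rm all}$, extended by $s_r(0)=0$, satisfy $|s_r(F)-s_r(G)|\le C\int|F-G|$ for distribution functions $F,G$. Let $\hat F_N$ be the empirical distribution. Then*
$$L_{r,j}=s_r(\hat F_N)-C\sqrt{2\log(j)/N}$$
*defines an LCB policy. For response times in $[0,1]$, the $o(T)$ term in (a) is then at most $n(8C^2g^{-2}\log T+4)$, where $g$ is the smallest nonzero difference between two scores in the same round.*

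*Proof.* See Appendix A. ∎

Every score that we construct satisfies (c). It therefore suffices to study top sets.

**Proposition 2.** *Let $\mathcal F\supseteq\mathcal B$. An LCB policy whose score is the mean has worst-case slowdown between $\bar r$ and $b$. An LCB policy with $s_1=\dots=s_b$ has worst-case slowdown at least $\sqrt{\bar r}$.*

*Proof.* See Appendix C. ∎

**Example 1.** Let two workers have distribution $\mathrm{Ber}(1/2)$, and let all others take time $0.6$. In round $2$, both policies of [1] settle on the first two workers and spend $0.75$ per iteration instead of $0.6$. The logarithmic bound of [1, Theorem 3] therefore does not hold for all finitely supported distributions, with regret as defined there. The example does not affect the results of [1] for exponential response times.

## IV. The Best LCB Policy

Let
$$\rho_b=\frac{1+\sqrt{4b-3}}2,\qquad\text{so that}\qquad \rho_b(\rho_b-1)=b-1.$$
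Our policy rates a worker by the smaller of two numbers, an inflated mean and the expected time of $b$ copies:
$$s(Z)=\min\{\rho_b\,m_1(Z),\;m_b(Z)\}. \tag{3}$$

**Theorem 1.** *On every instance, every top set $S$ for (3) of size $r\le b$ satisfies $\mu(S)\le\rho_bV_r$. Hence $P(\mathcal F,\mathbf w)\le\rho_b$ for all $\mathcal F$ and $\mathbf w$. If $\mathcal F\supseteq\mathcal B$, then*
$$P(\mathcal F,\mathbf e_b)=\rho_b .$$

*Proof.* See Appendix D. ∎

When the last round dominates, changing the confidence bound thus lowers the worst-case slowdown from $b$ to $\rho_b=\sqrt b+\frac12+o(1)$, and no further. For $b=2$, the price is the golden ratio. The score (3) does not use the switching points.

**Remark 1.** The loss does not come from using a single ranking for all rounds. Choose $i_y\in S^\star_y\setminus\{i_1,\dots,i_{y-1}\}$ for $y=1,\dots,b$. Then (7) and (9) in Appendix B give $\mu(\{i_1,\dots,i_r\})\le V_r+\sum_{y\le r}\Delta_y=2V_r$ for all $r$. A good ranking always exists, but individual scores cannot always find it.

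## V. Policies for Restricted Families

The main node may know more about the response times. For $k,l\in[b]$, define
$$c(k,l)=\sup_{Z\in\mathcal F}\frac{m_l(Z)}{m_k(Z)},\qquad \kappa(\mathcal F)=\max\Big(\prod_{i=1}^q c(k_{i-1},k_i)\Big)^{1/q}.$$
The maximum is over all $q\ge1$ and all cycles $k_0,k_1,\dots,k_q=k_0$ in $[b]$. This is a maximum cycle mean in multiplicative form [16]. It is attained on a simple cycle and is at least $1$.

**Theorem 2.** *For every family $\mathcal F$,*
$$\kappa(\mathcal F)\le P(\mathcal F,\mathbf e_b)\le2\kappa(\mathcal F)+1 .$$
*The upper bound holds for every schedule. It is achieved by a score $\min_{k\in[b]}v_km_k(Z)$ with positive weights $v_k$ that depend only on $\mathcal F$ and $b$.*

**Corollary 1.**

(a) *For exponential distributions, $\kappa=1$.*

(b) *For shifted exponentials $d+hE$, where $E\sim\exp(1)$, $d,h\ge0$ and $d+h>0$, we have $\kappa=\sqrt{H_b}$.*

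(c) *For $p>1$ and the family of all $Z\in\mathcal F_{\rm all}$ with $\mathbb E[Z^p]^{1/p}\le2\,\mathbb E[Z]$,*
$$\tfrac18b^{\gamma_p}\le\kappa\le2b^{\gamma_p},\qquad \gamma_p=\max_{q\in\mathbb N}\frac{1-(1-1/p)^q}{q+1}.$$

*Proof.* See Appendix E for both statements. ∎

Adding unknown shifts to the exponential model of [1] is therefore enough to give every LCB policy linear regret on some instance, when the last round dominates. In (c), $\gamma_2=1/4$ and $\gamma_3=5/27$. The latter exponent comes from a cycle through three team sizes.

## VI. Schedule-Based Policies

We now let the score change with the round. For a positive nonincreasing sequence $a_1,\dots,a_b$, put
$$s_r(Z)=\min_{t\ge0}\big\{a_rt+W_r\,\mathbb E[(Z-t)_+]\big\}. \tag{4}$$
If $a_r\le W_r$, then $s_r/a_r$ is a conditional value-at-risk [15], namely the mean of the slowest fraction $a_r/W_r$ of the response times.

The difficulty of a schedule is measured by
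$$\Lambda(\mathbf w)=\max_{1\le z\le r\le b,\ K\in[b]}\ \min\left\{\frac{KW_r}{W_r+\dots+W_{r+K-1}},\ \frac{(r-z+1)W_r}{KW_z}\right\}.$$
Taking $z=r$ and $K=1$ shows that $\Lambda\ge1$. To interpret the two terms, compare a steady worker of time $K$ with an erratic worker of mean $1$. The first term is the risk of preferring the steady worker from round $r$ on. The second is the risk of preferring the erratic one.

**Theorem 3.** *Let $\mathcal F\supseteq\mathcal B$. For every schedule,*
$$\tfrac12\Lambda(\mathbf w)\le P(\mathcal F,\mathbf w)\le18\,\Lambda(\mathbf w),$$
*and the upper bound is achieved by scores of the form (4). If $w_1\ge\dots\ge w_b$, the choice $a_r=w_r$ has slowdown at most $4$.*

*Proof.* See Appendix F. ∎

With equally long rounds, the last policy ranks workers in round $r$ by the mean of the slowest fraction $1/(b-r+1)$ of their response times. It becomes *less* cautious as the team grows, and ends with the plain mean. Its guarantee concerns the total run-time and not each round separately.

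## VII. Numerical Examples

The table evaluates our worst-case bounds for $\mathcal F_{\rm all}$.

| Schedule | Score | $b=20$ | $b=100$ | $b=1000$ |
|---|---|---|---|---|
| Dominant last round | Mean, as in [1] | $20$ | $100$ | $1000$ |
| Dominant last round | Best possible, (3) | $4.89$ | $10.46$ | $32.11$ |
| Equal rounds | Mean, as in [1] | $\ge10.5$ | $\ge50.5$ | $\ge500.5$ |
| Equal rounds | Any round-independent score | $\ge3.24$ | $\ge7.10$ | $\ge22.37$ |
| Equal rounds | (4) with $a_r=w_r$ | $\le4$ | $\le4$ | $\le4$ |

The benefit of gradual growth disappears if the last round is long. Taking $r=b$ and $z=1$ gives $\Lambda\ge\lfloor\sqrt{bw_b}\rfloor$. If the last round holds a fixed fraction of the iterations, Theorems 1 and 3 therefore give a price of $\Theta(\sqrt b)$.

## VIII. Conclusion

We have determined how much the choice of confidence bound can improve the scheme of [1] for general independent response times. The answer is exact for a dominant last round. It is tight up to constants for every family in that regime, and for every schedule when the distributions are unrestricted.

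The exact price of equal rounds remains open, as does the price when the family is restricted and the schedule is arbitrary. Our lower bounds concern Definition 2. They do not cover policies that select workers jointly, or indices that do not converge to a score.

## Appendix A: Proof of Proposition 1

We generate each worker's successive observed response times as an i.i.d. sequence.

(a) Let $\epsilon=g/3$. Suppose the set employed in iteration $j$ of round $r$ is not a top set. Then some employed worker $i'$ and some unemployed worker $i$ satisfy $s_r(Z_{i'})\ge s_r(Z_i)+g$, although the LCB of $i'$ is at most that of $i$. Hence one of the events (2) occurs for $i$ or $i'$, or $i'$ has fewer than $\delta j$ samples.

The events (2) account for $o(T)$ iterations in expectation. The last alternative occurs at most $n(\delta T+1)$ times, since each occurrence gives $i'$ another sample. As $\delta$ is arbitrary, the claim follows.

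(b) Consider an LCB that is at most an estimator $\hat s_N$, where $\hat s_N\to s(Z)$ almost surely. Suppose that, for each fixed sample, the LCB is eventually below $s(Z)+\epsilon$ as $j\to\infty$. Almost surely, only finitely many $N$ have $\hat s_N>s(Z)+\epsilon$, so the first event in (2) eventually fails. The second eventually fails if the distance from the LCB to $\hat s_N$ tends to zero uniformly over $\delta j\le N\le j$.

Both LCBs of [1] have these properties, with $\hat s_N$ the empirical mean. For a fixed sample they tend to $-\infty$ and $0$, respectively. Their distance to the empirical mean vanishes when $\log(j)/N\to0$.

(c) A finite mean implies $\int|\hat F_N-F|\to0$ almost surely, so the argument in (b) applies. For the finite bound, we use the inequality of [17],
$$\Pr\big(\sup|\hat F_N-F|>x\big)\le2e^{-2Nx^2}.$$
On $[0,1]$, it shows that all estimates in iteration $j$ are within their radii, except with probability $2nj^{-3}$. These probabilities sum to less than $3n$. When all estimates are within their radii, the worker $i'$ from (a) has at most $8C^2g^{-2}\log T$ samples. This happens at most $8C^2g^{-2}\log T+1$ times per worker. ∎

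The scores of Sections IV–VI are positive and positively homogeneous, so they satisfy Definition 1. They satisfy (c) because $m_k=\int_0^\infty(1-F^k)$ and $\mathbb E[(Z-t)_+]=\int_t^\infty(1-F)$, and because a minimum of $C$-Lipschitz functions is $C$-Lipschitz.

## Appendix B: Elementary Bounds on Maxima

For $x\ge0$ and $k\ge0$, let $m_k^x(Z)=x+\int_x^\infty(1-F^k)$. This is the expected maximum of $x$ and $k$ copies of $Z$, and $m_k^0=m_k$. The formula shows that
$$k\mapsto m_k^x(Z)\ \text{ is nondecreasing and concave, with } m_0^x(Z)=x. \tag{5}$$
For a set $D$ of $k\ge1$ workers, write $\mu^x(D)=\mathbb E[\max\{x,\max_{i\in D}Z_i\}]$. The AM–GM inequality $\prod_{i\in D}F_i\le\frac1k\sum_{i\in D}F_i^k$ gives
$$\mu^x(D)\ge\frac1k\sum_{i\in D}m_k^x(Z_i). \tag{6}$$
Bounding the largest excess over $x$ by the sum of the excesses gives
$$\mu(D)\le\mu^x(D)\le x+\sum_{i\in D}\mathbb E[(Z_i-x)_+]. \tag{7}$$
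If $M$ is independent of $Z$ and $t\ge\mathbb E[M]$, Jensen's inequality gives
$$\mathbb E[(Z-t)_+]\le\mathbb E[(Z-M)_+]=\mathbb E[\max\{Z,M\}]-\mathbb E[M]. \tag{8}$$
For $i\in S_y^\star$, let $M$ be the maximum over $S^\star_y\setminus\{i\}$. Then $V_{y-1}\le\mathbb E[M]\le V_y$, so
$$\mathbb E[(Z_i-V_y)_+]\le\Delta_y\qquad\text{for all }i\in S^\star_y. \tag{9}$$

## Appendix C: Proof of Proposition 2

We first build instances that are also used for Theorems 1 and 3. Fix an LCB policy, a target $K\in[1,b]$ and a small $\xi>0$. We measure time in units of $\xi$, and $o(1)$ refers to $\xi\to0$. There are three kinds of worker:

- A *fast* worker takes time $\xi$.
- A *steady* worker takes a constant time $K'\in(K,K+\xi)$.
- An *erratic* worker takes time $\mathrm{Ber}(\xi)/\xi$.

In the original units, all three lie in $\mathcal B$. A set of $k$ erratic workers takes expected time $(1-(1-\xi)^k)/\xi=k-o(1)$.

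Each $s_r$ is strictly increasing on constants. We can therefore choose $K'$ so that steady and erratic workers have different scores in every round. We say that a round *prefers* the kind with the smaller score.

For $z\in[b]$, instance $I_z$ has $z-1$ fast workers and $b$ steady workers. All remaining workers, at least $b$ of them, are erratic. Completing the fast workers with workers of a single kind shows that on $I_z$,
$$V\le\sum_{y\ge z}w_y\min\{K,y-z+1\}+o(1). \tag{10}$$
A top set $S$ in a round $y\ge z$ contains no worker of the non-preferred kind, because $b$ workers have a smaller score. It thus contains at least $y-z+1$ workers of the preferred kind, and
$$\mu(S)\ge\begin{cases}K&\text{if round $y$ prefers steady workers,}\\ y-z+1-o(1)&\text{otherwise.}\end{cases} \tag{11}$$
By Proposition 1(a), these bounds on top sets bound the slowdown.

For the mean, take $K=1$. Every round prefers erratic workers, so the slowdown on $I_1$ is at least $\bar r-o(1)$. Conversely, on any instance the $r$ smallest means are each at most $V_r$. A top set therefore takes expected time at most $rV_r\le bV_r$.

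For a round-independent score, take $K=\sqrt{\bar r}$. If it prefers steady workers, the slowdown on $I_b$ is at least $K-o(1)$. Otherwise the slowdown on $I_1$ is at least $\bar r/K-o(1)$. ∎

## Appendix D: Proof of Theorem 1

Write $\rho=\rho_b$. Then $1<\rho\le b$ and $\rho^2=\rho+b-1\ge b$.

*Lower bound.* Use the workers of Appendix C with $K=\rho$. If round $b$ prefers steady workers, the slowdown on $I_b$ is at least $\rho-o(1)$.

Otherwise, take $b-1$ erratic workers and make all others steady. Every top set of size $b$ consists of the erratic workers and one steady worker. Its expected time is
$$K'+\big(1-(1-\xi)^{b-1}\big)(1/\xi-K')=\rho+b-1+o(1)=\rho^2+o(1).$$
Since $V_b\le K'$, the slowdown is again at least $\rho-o(1)$.

*Upper bound.* Let $S$ be a top set of size $r$. Put $D=S\setminus S_r^\star$ and $D^\star=S_r^\star\setminus S$. These sets have the same size $k$, and we may assume $k\ge1$. Rescale time so that $s\le\rho$ on $D$ and $s\ge\rho$ on $D^\star$. We need the following comparison.

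**Lemma 1.** *We have $\mu^x(D)\le\rho\,\mu^x(D^\star)$ at $x=0$. If $k\le b-1$, this holds for all $x\ge0$.*

If $k=b$, then $S=D$ and $S_r^\star=D^\star$, so $x=0$ gives the theorem. Otherwise, substitute for $x$ the maximum response time in $S\cap S_r^\star$, or $0$ if that set is empty. This variable is independent of the workers in $D\cup D^\star$. Taking expectations gives $\mu(S)\le\rho V_r$. ∎

*Proof of Lemma 1.* Every worker in $D^\star$ has $m_1\ge1$ and $m_b\ge\rho$. Put $x'=\max\{x,1\}$. We apply (6), and interpolate in (5) either between $0$ and $b$ or between $1$ and $b$. For $0\le x\le\rho$, this gives
$$\mu^x(D^\star)\ge\ell_1(x):=x+\frac kb(\rho-x),\qquad \mu^x(D^\star)\ge\ell_2(x):=x'+\frac{k-1}{b-1}(\rho-x').$$

Let $D_2$ be the set of workers in $D$ with $m_1>1$. They have $m_b\le\rho$. For $i\in D_2$ and $t\ge m_{b-1}(Z_i)$, (8) and (5) give
$$\mathbb E[(Z_i-t)_+]\le m_b(Z_i)-m_{b-1}(Z_i)\le\frac{\rho-1}{b-1}\le1. \tag{12}$$
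Workers in $D\setminus D_2$ satisfy $\mathbb E[(Z_i-t)_+]\le1$ for every $t\ge0$.

Suppose that $k\le b-1$ and $x\ge\rho$. By (7),
$$\mu^x(D)\le x+b-1=x+\rho(\rho-1)\le\rho x\le\rho\,\mu^x(D^\star).$$
In particular,
$$\mu^\rho(D)\le\rho^2=\rho\,\ell_1(\rho)=\rho\,\ell_2(\rho)\qquad\text{if }k\le b-1. \tag{13}$$
It remains to treat $x\in[0,\rho]$. Note that $x\mapsto\mu^x(D)$ is convex and nondecreasing.

*Case 1: $D_2$ is empty.* Then $\mu^0(D)\le k\le k\rho^2/b=\rho\,\ell_1(0)$. If $k\le b-1$, convexity and (13) give $\mu^x(D)\le\rho\,\ell_1(x)$ on $[0,\rho]$, since $\ell_1$ is affine.

*Case 2: $D_2$ is nonempty.* Let $i_0\in D_2$ maximize $m_{b-1}(Z_i)$, and let $t>1$ be this maximum. By (7) and (12),
$$\mu^1(D)\le\mu^t(D)\le t+\big(m_b(Z_{i_0})-t\big)+(k-1)\le\rho+k-1=\rho\,\ell_2(1).$$
Since $\ell_2$ is constant on $[0,1]$, the claim holds there. If $k\le b-1$, convexity and (13) extend it to $[1,\rho]$, where $\ell_2$ is affine. ∎

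## Appendix E: Proofs of Theorem 2 and Corollary 1

*Upper bound.* Let $v_k$ be the supremum of $\prod_i\big(c(k_{i-1},k_i)/\kappa\big)$ over all walks in $[b]$ that start at $k$, including the empty walk. Every cycle contributes a factor of at most $1$, so $1\le v_k<\infty$. Prepending a step to a walk shows that $c(k,l)v_l\le\kappa v_k$. Hence $v_lm_l(Z)\le\kappa v_km_k(Z)$ for all $k,l\in[b]$ and $Z\in\mathcal F$. The score $s=\min_kv_km_k$ therefore satisfies
$$s\le v_km_k\le\kappa s\qquad\text{on }\mathcal F\text{, for every }k\in[b].$$

Let $S$ be a top set of size $r$, and define $D$, $D^\star$ and $k\ge1$ as in Appendix D. The last display gives $m_k(Z_i)\le\kappa\,m_k(Z_{i'})$ for $i\in D$ and $i'\in D^\star$. By (6),
$$\tau:=\max_{i\in D}m_k(Z_i)\le\kappa\,\mu(D^\star)\le\kappa V_r.$$
By (8) and (5), each $i\in D$ has $\mathbb E[(Z_i-\tau)_+]\le m_{k+1}(Z_i)-m_k(Z_i)\le\tau/k$. Thus (7) gives $\mu(D)\le2\tau$, and
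$$\mu(S)\le\mu(S\cap S^\star_r)+\mu(D)\le(1+2\kappa)V_r .$$

*Lower bound.* Fix an LCB policy and $\epsilon\in(0,1)$. Take a cycle $k_0,\dots,k_q=k_0$ that attains $\kappa$. Choose $X_1,\dots,X_q\in\mathcal F$ with
$$m_{k_i}(X_i)/m_{k_{i-1}}(X_i)\ge(1-\epsilon)\,c(k_{i-1},k_i),$$
and put $X_{q+1}=X_1$. Then
$$\prod_{i=1}^q\frac{m_{k_i}(X_i)}{m_{k_i}(X_{i+1})}=\prod_{i=1}^q\frac{m_{k_i}(X_i)}{m_{k_{i-1}}(X_i)}\ge\big((1-\epsilon)\kappa\big)^q .$$
Rescaling any $X_i$ leaves this product unchanged. Rescale $X_2,\dots,X_q$ in turn so that all factors on the left are equal. Then multiply all $X_i$ by one small constant, so that they again lie in $\mathcal F$. Each factor on the left is now at least $(1-\epsilon)\kappa$.

A score cannot strictly decrease all the way around a cycle. Hence $s_b(X_i)\le s_b(X_{i+1})$ for some $i$. Put $k=k_i$, $X=(1-\epsilon)X_i$ and $Y=X_{i+1}$. Then
$$s_b(X)<s_b(Y),\qquad m_k(X)\ge(1-\epsilon)^2\kappa\,m_k(Y).$$
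For small $\eta>0$, take $b-k$ workers with distribution $\eta X$, $k$ workers with distribution $X$, and all others with distribution $Y$. The only top set of size $b$ consists of the first two groups, and its expected time is at least $m_k(X)$. On the other hand, $V_b\le m_k(Y)+b\eta\,m_1(X)$. Let $\eta\to0$ and then $\epsilon\to0$. ∎

*Proof of Corollary 1.* (a) Here $c(k,l)=H_l/H_k$, so every cycle has product $1$.

(b) Since $m_k(d+hE)=d+hH_k$, we have $c(k,l)=\max\{1,H_l/H_k\}$. The cycle $1,b,1$ gives $\kappa\ge\sqrt{H_b}$. Conversely, $c(k,l)\le\sqrt{H_b}\sqrt{H_l/H_k}$, and the second factor cancels around any cycle.

(c) For $l\le k$, we have $c(k,l)=1$, because the family contains the constants. For $k\le l$, we claim that
$$\tfrac14\min\{l/k,\,l^{1/p}\}\le c(k,l)\le2\min\{l/k,\,l^{1/p}\}. \tag{14}$$
The upper bound follows from (5) and $m_l\le(l\,\mathbb E[Z^p])^{1/p}$. For the lower bound, take $Z=1+l^{1/p}\,\mathrm{Ber}(1/l)$. It belongs to the family, and it has $m_l\ge l^{1/p}/2$ and $m_k\le1+kl^{1/p-1}$.

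Put $\sigma=1-1/p$. For $k_0<\dots<k_q$, induction on $q$ gives
$$\prod_{i=1}^q\min\{k_i/k_{i-1},\,k_i^{1/p}\}\le k_q^{1-\sigma^q}.$$
In the induction step, the last factor is bounded by $(k_q/k_{q-1})^{1-\sigma^{q-1}}\,k_q^{\sigma^{q-1}/p}$. Every cycle splits into runs, each consisting of $q\ge0$ increasing steps followed by one nonincreasing step. Such a run has product at most $2^qb^{1-\sigma^q}\le(2b^{\gamma_p})^{q+1}$. Hence $\kappa\le2b^{\gamma_p}$.

Conversely, let $q$ attain $\gamma_p$. Put $x_i=b^{\sigma^{q-i}}$ and $k_i=\lceil x_i\rceil$ for $0\le i\le q$. Since $x_i/x_{i-1}=x_i^{1/p}$, (14) gives $c(k_{i-1},k_i)\ge x_i/(8x_{i-1})$. The cycle $k_0,\dots,k_q,k_0$ has $q+1$ steps and product at least $8^{-q}b^{1-\sigma^q}$. Hence $\kappa\ge b^{\gamma_p}/8$. ∎

## Appendix F: Proof of Theorem 3

*Lower bound.* Let $z,r,K$ attain $\Lambda$, and use the instances of Appendix C with target $K$. The rounds $y\ge r$ have total weight $W_r$.

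Suppose that rounds carrying at least half of this weight prefer steady workers. On $I_r$, (11) shows that the average time per iteration is at least $KW_r/2$. By (10),
$$V\le\sum_{y\ge r}w_y\min\{K,y-r+1\}+o(1)=W_r+\dots+W_{r+K-1}+o(1).$$
Otherwise, at least half of the weight prefers erratic workers. On $I_z$, the average time is then at least $(r-z+1)W_r/2-o(1)$, while $V\le KW_z+o(1)$. In both cases the slowdown is at least $\Lambda/2-o(1)$.

*Upper bounds.* Use the scores (4). Let $S_r$ be any top set of size $r$ for $s_r$, and let $\theta_r$ be the $r$-th smallest value of $s_r$. For $y\ge r$, take $t=V_y$ in (4) and apply (9) to the $y$ workers of $S^\star_y$. This gives
$$\theta_r\le a_rV_y+W_r\Delta_y\qquad(r\le y\le b). \tag{15}$$
We use two lemmas, which are proved at the end of this appendix.

**Lemma 2.** *For every positive nonincreasing sequence $(a_r)$,*
$$\sum_rw_r\,\mu(S_r)\le\sum_r\theta_r+\sum_r\frac{w_r}{a_r}\theta_r .$$

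If $\mathbf w$ is nonincreasing, take $a_r=w_r$. Lemma 2, (15) with $y=r$, and (1) give
$$\sum_rw_r\mu(S_r)\le2\sum_r(w_rV_r+W_r\Delta_r)=4V.$$

For a general schedule, define
$$\alpha_r=\min_{z\le r}\frac{W_z}{r-z+1},\qquad r^+=\max\{y:W_y\ge W_r/2\},\qquad J_r=\Big\{y\ge r:W_y\ge\frac{W_r}{2\Lambda}\Big\}.$$
The sequence $\alpha_r$ is positive and nonincreasing. The index $r^+\ge r$ is nondecreasing in $r$, and $J_r$ is an interval that starts at $r$. We choose
$$a_r=3\Lambda\,\alpha_{r^+},$$
and we let $y(r)$ minimize $\Delta_y$ over $y\in J_{r^+}$.

**Lemma 3.** *With these definitions,*
$$\text{(i)}\ \sum_r\alpha_{r^+}V_r\le2V,\qquad \text{(ii)}\ \sum_rw_rV_{y(r)}\le4\Lambda V,\qquad \text{(iii)}\ \sum_r\frac{w_rW_r}{\alpha_{r^+}}\Delta_{y(r)}\le20\Lambda^2V .$$

Apply (15) with $y=r$ in the first sum of Lemma 2, and with $y=y(r)$ in the second. By (1), Lemma 3 and $\Lambda\ge1$,
$$\sum_rw_r\mu(S_r)\le\Big(6\Lambda+1+4\Lambda+\frac{20}3\Lambda\Big)V\le18\Lambda V .\qquad∎$$

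*Proof of Lemma 2.* Let $t_{i,r}$ attain the minimum in (4) for worker $i$. Put
$$e_r=\sum_{i\in S_r}\mathbb E[(Z_i-t_{i,r})_+],\qquad Q_r=\sum_{i\in S_r}s_r(Z_i).$$
For $i\in S_r$ we have $t_{i,r}\le\theta_r/a_r$. Hence (7) gives $\mu(S_r)\le\theta_r/a_r+e_r$. It remains to show that $\sum_rw_re_r\le\sum_r\theta_r$.

For $r<b$, the sum of the $r$ smallest values of $s_{r+1}$ is $Q_{r+1}-\theta_{r+1}$. We bound it using the workers of $S_r$ and their thresholds $t_{i,r}$. Since $a_{r+1}\le a_r$ and $W_{r+1}=W_r-w_r$,
$$Q_{r+1}-\theta_{r+1}\le\sum_{i\in S_r}\Big(a_{r+1}t_{i,r}+W_{r+1}\mathbb E[(Z_i-t_{i,r})_+]\Big)\le Q_r-w_re_r .$$
Also $w_be_b\le Q_b$ and $Q_1=\theta_1$. Adding these relations proves the claim. ∎

*Proof of Lemma 3.* The rounds with $W_r\le u$ form a final segment of $[b]$. Hence, for every $u>0$,
$$\sum_{r:\,W_r\le u}w_r\le u. \tag{16}$$

(i) For $y\le r\le y^+$, we have $\alpha_{r^+}\le\alpha_{y^+}\le W_y/(y^+-y+1)$. These terms sum to at most $W_y$. Repeat the argument from $y^++1$, where $W_{y^++1}<W_y/2$. The resulting geometric series gives $\sum_{r\ge y}\alpha_{r^+}\le2W_y$. Multiply by $\Delta_y$, sum over $y$, and use (1).

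(ii) If $y(r)\ge x$, then $W_r\le2W_{r^+}\le4\Lambda W_{y(r)}\le4\Lambda W_x$. By (16), these rounds have total weight at most $4\Lambda W_x$. Multiply by $\Delta_x$ and sum over $x$.

(iii) We first show that, for every $x\in[b]$,
$$\frac{W_x^2}{\alpha_x}\le4\Lambda^2\sum_{y\in J_x}W_y. \tag{17}$$
Let $\beta=W_x/\alpha_x=\max_{z\le x}(x-z+1)W_x/W_z\le b$. If $\beta\le\Lambda$, then (17) holds because $x\in J_x$.

Otherwise, $K=\lceil\beta/\Lambda\rceil-1$ lies in $[b]$ and satisfies $K<\beta/\Lambda\le2K$. Since $\beta/K>\Lambda$, the definition of $\Lambda$ forces $W_x+\dots+W_{x+K-1}\ge KW_x/\Lambda$. Indices outside $J_x$ contribute at most $KW_x/(2\Lambda)$ to this sum. Therefore
$$\sum_{y\in J_x}W_y\ge\frac{KW_x}{2\Lambda}\ge\frac{\beta W_x}{4\Lambda^2},$$
which is (17).

Next, for $x\le x'$ and every $y\in[b]$,
$$\frac1{\alpha_{x'}}\le\frac1{\alpha_x}+\sum_{u=x+1}^{x'}\frac1{W_u},\qquad \sum_{r:\,r^+\ge y}w_rW_r\le4W_y^2. \tag{18}$$
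For the first inequality, bound each term $(x'-z+1)/W_z$ of the maximum that defines $1/\alpha_{x'}$. If $z\le x$, it equals $(x-z+1)/W_z+(x'-x)/W_z$, and $W_z\ge W_u$ for $u>x$. If $z>x$, it is at most $\sum_{u=z}^{x'}1/W_u$. For the second inequality, $r^+\ge y$ implies $W_r\le2W_y$, and (16) applies.

Write $d_r=w_rW_r/\alpha_{r^+}$, and let $I\subseteq[b]$ be an interval. We claim that
$$\sum_{r:\,J_{r^+}\subseteq I}d_r\le20\Lambda^2\sum_{y\in I}W_y. \tag{19}$$
If the sum on the left is nonempty, let $x$ be the smallest value of $r^+$ that occurs in it. Then $J_x\subseteq I$, and every value of $r^+$ that occurs lies in $I$. By (18) and (17), the sum is at most
$$\frac{4W_x^2}{\alpha_x}+4\sum_{y\in I}W_y\le(16\Lambda^2+4)\sum_{y\in I}W_y,$$
which proves (19).

Finally, fix $h\ge0$ and split $\{y:\Delta_y>h\}$ into maximal intervals. We have $\Delta_{y(r)}>h$ exactly when $J_{r^+}$ lies in one of them. By (19),
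$$\sum_{r:\,\Delta_{y(r)}>h}d_r\le20\Lambda^2\sum_{y:\,\Delta_y>h}W_y .$$
Integrating over $h$ and using (1) gives (iii). ∎
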